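# Residual Orthogonalization for Diffusions Observed at Low Frequency

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study estimation of the drift and diffusion matrix of a $d$-dimensional diffusion from one trajectory sampled at a fixed time interval. Optimal rates have been known in dimension one since 2004, and we determine them in every dimension. Our estimator requires the one-step prediction residual to be nearly orthogonal to several spaces of test functions, following a principle from offline reinforcement learning. For reflected diffusions with known coefficients near the boundary, the guarantees are uniform and need neither reversibility nor isotropy. If the diffusion matrix has smoothness $s$ and the drift has smoothness $s-1$, their minimax rates for $d\ge2$ are $n^{-s/(2s+4+d)}$ and $n^{-(s-1)/(2s+2+d)}$. A scalar diffusivity has the faster rate $n^{-s/(2s+2+d)}$. We also describe aliasing on the torus: the diffusion matrix is always identified, and the drift is ambiguous only along continuous symmetries.

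## 1 Introduction

A diffusion is specified by its drift $b$ and its diffusion matrix $a$. When the path is sampled at a vanishing time step, both can be read from its increments. In many applications the step $\tau$ is fixed and only the number $n$ of observations grows. The data then form a Markov chain with transition operator $e^{\tau L}$, where $L$ is the generator. Two problems arise: (1) identification, or deciding whether $e^{\tau L}$ determines $L$; and (2) estimation of $(a,b)$ at the optimal rate.

Hansen and Scheinkman [HS95] proved identification within the reversible class. Without reversibility, different generators can share a transition operator, a phenomenon called aliasing [Phi73, HS83]. Gobet, Hoffmann and Reiß [GHR04] found the minimax rates for $d=1$ by expressing the coefficients through one eigenfunction and the invariant density.

For $d\ge2$, the closest results are due to Nickl [Nic24] and Alberti et al. [ABJN24]. They concern the reflected, reversible model $L=\operatorname{div}(f\nabla)$, with a scalar $f$ that is known near the boundary. These papers obtain optimal rates for the transition operator. The rate for $f$ that follows from their stability inequalities is at best $n^{-(s-1)/(2s+2+d)}$. To our knowledge, the optimal rate for the coefficients has remained open even in that model. Appendix A.1 discusses further literature.

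We approach the problem through the Bellman residual orthogonalization of Zanette and Wainwright [ZW22]. They retain every candidate whose temporal difference errors are nearly orthogonal to a class of test functions, after normalizing each test function by a regularized norm. The retained set is valid under realizability alone, and a union of test classes enjoys the guarantees of each member. Here the candidates are generators, and the regularization level acts as a spatial resolution. The drift and the diffusion matrix need different resolutions, and the union supplies both.

**Conceptual contributions.**

1. We construct a finite-sample confidence set for the generator that is valid whether or not the generator is identified.
2. We bound its size using the fact that a generator commutes with its semigroup. This converts any linear functional of the coefficient error into tested residuals and a smoothing remainder.

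**Identification.** In the reflecting model there is no aliasing. On the torus, two generators with the same transition operator have the same diffusion matrix, and their drifts differ by an infinitesimal isometry.

**Sobolev setting.** We prove matching upper and lower bounds, with no logarithmic gap. In the model of [Nic24, ABJN24], the exponent for $f$ improves to the optimal $s/(2s+2+d)$. For a full diffusion matrix, the one-dimensional exponent does not generalize in the same way. Divergence-free matrix perturbations, which exist only for $d\ge2$, cost one more derivative.

## 2 Background and set-up

We write $\langle\cdot,\cdot\rangle$ for the bilinear pairing with respect to Lebesgue measure, and $L'$ for the transpose of $L$. The constant $C$ may change from line to line.

### 2.1 Diffusions and Bellman errors

For a parameter $\vartheta=(a,b)$, with $a$ symmetric and positive definite, consider
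$$dX_t=b(X_t)\,dt+\sqrt{2a(X_t)}\,dB_t,\qquad L_\vartheta u=\operatorname{tr}(a\nabla^2u)+b\cdot\nabla u .$$
The state space $\mathcal X$ is of one of two kinds.

- *Reflecting case.* $\mathcal X$ is the closure of a bounded, connected, smooth domain, with normal reflection at the boundary. We fix a compact set $\mathcal K$ with nonempty interior inside the open domain, and require $a=I$ and $b=0$ outside $\mathcal K$. Any other known multiple of $I$ reduces to this one by rescaling time.
- *Periodic case.* $\mathcal X=\mathcal K=\mathbb R^d/\mathbb Z^d$, so the coefficients are unknown everywhere.

Fix $\tau>0$ and put $P_\vartheta=e^{\tau L_\vartheta}$. The true parameter is $\vartheta_0$, with generator $L_0$, transition operator $P_0$ and invariant density $\mu_0$. A parameter is *reversible* if its invariant density $\mu$ satisfies $\mu b=\operatorname{div}(\mu a)$, so that its generator is self-adjoint in $L^2(\mu)$.

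**Assumption 1 (Low-frequency dataset).** We observe $Y_i=X_{i\tau}$ for $i=0,\dots,n$ under $\vartheta_0$. The law of $Y_0$ is arbitrary.

If $g$ is viewed as a reward collected at the next observation, then $P_\vartheta g$ is the value function predicted by $\vartheta$. Its temporal difference error is $P_\vartheta g(Y_{i-1})-g(Y_i)$. The conditional mean of this error is the *Bellman error* $\mathcal Bg(Y_{i-1})$, where $\mathcal B=P_\vartheta-P_0$.

### 2.2 Function spaces and realizability

Let $W^t$, $t\ge0$, be the usual $L^2$-Sobolev Hilbert space on $\mathcal X$. Let $(\omega_k,e_k)$ be the eigenpairs of $-\Delta$, with Neumann conditions in the reflecting case, and put $\Lambda=(1-\Delta)^{1/2}$. For $t\in\mathbb R$, let $H^t$ be the associated Hilbert scale, with norm $\|u\|_t=\|\Lambda^tu\|_{L^2}$.

Throughout, $r$ is the smallest odd integer exceeding $d/2+2$, and $\sigma=d/2+1/4$. Thus $\sigma+2<r$ and $W^r\subset C^2$. All parameters have entries in $W^r$.

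**Assumption 2 (Realizability).** The parameter $\vartheta_0$ belongs to a known class $\Theta$ that is compact in $W^r$. For some $a_{\min}\in(0,1)$, all members satisfy $a\succeq a_{\min}I$.

Let $\mathcal D^t$ be the space of operators $D=\sum_{1\le|\alpha|\le2}c_\alpha\partial^\alpha$ with coefficients in $H^t$ supported in $\mathcal K$. Its norm is $|D|_t=\max_\alpha\|c_\alpha\|_t$. The derivative of $L\mapsto e^{\tau L}$ at $L_0$ in a direction $D\in\mathcal D^{-r}$ is
$$\dot P_0[D]=\int_0^\tau e^{(\tau-t)L_0}\,D\,e^{tL_0}\,dt\ :\ H^{r+2}\to H^{-r}.$$
Appendix A.2 shows that this is well defined.

**Definition 1 (Regular point).** The parameter $\vartheta_0$ is *regular in $\Theta$* if no other member of $\Theta$ has transition operator $P_0$, and $\dot P_0$ is injective on $\mathcal D^{-r}$.

Section 4 verifies this condition. In the reflecting case it always holds.

## 3 Coefficient Estimates via the Weak Bellman Equations

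### 3.1 Empirical constraints and confidence intervals

For a test function $f$ and a reward $g$, both in $W^\sigma$, define
$$R_\vartheta(f,g)=\frac1n\sum_{i=1}^nf(Y_{i-1})\big[P_\vartheta g(Y_{i-1})-g(Y_i)\big].$$
For a resolution $h\in(0,1]$, set
$$\|f\|_{(h)}^2=\|f\|_{L^2}^2+h^{2\sigma}\|f\|_{W^\sigma}^2,\qquad \kappa_h=\sup_{f\ne0}\frac{\|f\|_\infty}{\|f\|_{(h)}} .$$
On the unit sphere of $W^\sigma$, this is the regularized norm of [ZW22] with regularizer $h^{2\sigma}$, and with Lebesgue measure replacing the empirical measure. Agmon's inequality $\|f\|_\infty\le C\|f\|_{L^2}^{1-d/(2\sigma)}\|f\|_{W^\sigma}^{d/(2\sigma)}$ gives $\kappa_h\le Ch^{-d/2}$.

**Construction of the empirical set.** Choose a finite set $\mathcal S\subset(0,1]$ containing $1$, and let $\mathcal I=\{(h,1),(1,h):h\in\mathcal S\}$. Define
$$\widehat{\mathscr C}_n=\Big\{\vartheta\in\Theta:\ \max_{(h,h')\in\mathcal I}\ \sup_{f,g\ne0}\ \frac{|R_\vartheta(f,g)|}{\kappa_h\kappa_{h'}\|f\|_{(h)}\|g\|_{(h')}}\le\sqrt{\frac\rho n}\Big\}.\tag{1}$$

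**Confidence bounds and point estimates.** The minimum and maximum of a functional over $\widehat{\mathscr C}_n$ form a confidence interval. Our point estimate $\hat\vartheta=(\hat a,\hat b)$ is a measurable minimizer over $\Theta$ of the left side of the constraint in (1). This criterion is continuous by Lemma 1(d). The estimate does not depend on $\rho$, and it belongs to $\widehat{\mathscr C}_n$ whenever that set is nonempty.

### 3.2 High-probability guarantees

Write $N_{\nu,h}(\psi)=\|\psi\|_{W^\nu}+h^\sigma\|\psi\|_{W^{\nu+\sigma}}$.

**Theorem 1 (Guarantees for compact classes).** *Suppose Assumptions 1 and 2 hold, and take $\rho=8\log(8|\mathcal S|/\delta)$. The following statements hold with probability at least $1-\delta$.*

- *Coverage: $\vartheta_0\in\widehat{\mathscr C}_n$.*
- *Width: suppose $\vartheta_0$ lies in a compact set $\Theta_0$ of regular points. For all $\vartheta\in\widehat{\mathscr C}_n$, all entries $c$ of $\vartheta-\vartheta_0$, all $h\in\mathcal S$ and all $\psi\in W^{\nu+\sigma}$,*
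$$|\langle c,\psi\rangle|\le C\sqrt{\frac{\rho}{nh^d}}\;N_{\nu,h}(\psi)\tag{2}$$
*with $\nu=2$. If $a-a_0=cI$ for a scalar function $c$, then this function satisfies (2) with $\nu=1$.*

*The constant $C$ depends only on $(\mathcal X,\mathcal K,\tau,\Theta,\Theta_0)$.*

See Appendix B for the proof. Taking $h=1$ shows that the intervals for smooth linear functionals of $(a,b)$ have length of order $n^{-1/2}$. The constant $C$ comes from a compactness argument and is not explicit. It is not needed to construct the intervals.

## 4 Aliasing and Regular Points

### 4.1 Generators with the same transition operator

Aliasing does occur on the torus. Brownian motion with constant drift $k/\tau$, $k\in\mathbb Z^d$, has the same transition operator for every $k$. The next theorem shows that a continuous symmetry is behind every such example.

For a vector field $v\in W^r$ with flow $\phi_t$, write $U_tg=g\circ\phi_t$. We call $v$ a *symmetry* of $\vartheta$ if every $U_t$ commutes with the semigroup of $\vartheta$. We call $\vartheta$ *non-resonant* if no two eigenvalues of $L_\vartheta$ differ by a nonzero integer multiple of $2\pi i/\tau$. Every parameter is non-resonant for all but countably many $\tau$. A reversible parameter has real spectrum, so it is non-resonant for all $\tau$.

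**Theorem 2 (Structure of aliases).**

*(a) In the reflecting case, $P_{\vartheta_1}=P_{\vartheta_2}$ implies $\vartheta_1=\vartheta_2$.*

*(b) In the periodic case, $P_{\vartheta_1}=P_{\vartheta_2}$ implies $a_1=a_2$. The flow of $b_2-b_1$ then commutes with $P_{\vartheta_1}$ and consists of isometries of the Riemannian metric $a_1^{-1}$.*

*(c) In the periodic case, let $\vartheta_1$ be non-resonant. Then $P_{\vartheta_1}=P_{\vartheta_2}$ if and only if $a_1=a_2$ and $b_2-b_1$ is a symmetry of $\vartheta_1$ whose flow satisfies $\phi_\tau=\mathrm{id}$.*

The proof is in Appendices C.1 and C.2.

### 4.2 Sufficient conditions for regularity

**Proposition 1 (Regular points).** *A parameter $\vartheta_0\in\Theta$ is regular in each of the following situations:*

*(a) the reflecting case;*

*(b) the periodic case, when all members of $\Theta$ are reversible;*

*(c) the periodic case, when $\vartheta_0$ is non-resonant and has no nonzero symmetry.*

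See Appendices C.1 and C.3 for the proof. In (a) and (b), Theorem 1 applies with $\Theta_0=\Theta$.

## 5 Sobolev Setting

Fix $M>0$ and $s>r+1$. Any $s>d/2+5$ qualifies. Define
$$\Theta_s=\{(a,b):\ \|a-I\|_s+\|b\|_{s-1}\le M,\ \ a\succeq a_{\min}I\},$$
and let $\Theta_s^{\rm iso}$ consist of the members for which $a$ is a scalar function times $I$. The smoothness convention follows [GHR04].

**Theorem 3 (Minimax rates).** *Consider stationary observations in the reflecting case. For $\Theta=\Theta_s$ and for $\Theta=\Theta_s^{\rm iso}$,*
$$\inf_{\tilde b}\sup_{\vartheta\in\Theta}\mathbb E_\vartheta\|\tilde b-b\|_{L^2}\asymp n^{-\frac{s-1}{2s+2+d}}.\tag{3}$$
*For the diffusion coefficient,*
$$\inf_{\tilde a}\sup_{\vartheta\in\Theta_s^{\rm iso}}\mathbb E_\vartheta\|\tilde a-a\|_{L^2}\asymp n^{-\frac{s}{2s+2+d}},\tag{4}$$
$$\inf_{\tilde a}\sup_{\vartheta\in\Theta_s}\mathbb E_\vartheta\|\tilde a-a\|_{L^2}\asymp n^{-\frac{s}{2s+4+d}}\qquad(d\ge2).\tag{5}$$
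*In each class, $\hat\vartheta$ attains the rates for $a$ and $b$ simultaneously, using $\mathcal S=\{1,h_1,h_2\}$ with $h_\nu=n^{-1/(2s+2\nu+d)}$.*

*In the periodic case, the same statements hold for the reversible members of these classes. Without that restriction on the class, the upper bounds hold at every parameter covered by Proposition 1(c).*

See Appendix D for the proof. For $d=1$, the exponents in (3) and (4) are those of [GHR04].

All the lower bounds use generators of the form $\operatorname{div}(a\nabla)$. Hence (4) is also the minimax rate in the model of [Nic24, ABJN24], and in the reflecting case irreversibility does not change the rates. The lower bound (5) holds even when the drift is known to vanish and the invariant law is known to be uniform.

We have not tried to minimize the smoothness required of $s$, and we make no claim about the cost of computing $\hat\vartheta$. Coefficients that are unknown up to a reflecting boundary, and rates at non-regular points of the torus, are not covered.

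## A Additional Discussion and Results

### A.1 Additional literature

Bayesian methods for low-frequency data are studied in [NS17, Nic24, GW25]. For fixed $(f,g)$, the statistic $R_\vartheta(f,g)$ is a martingale estimating function of the kind used in parametric models [BS95]. The commutation of $L$ with $e^{\tau L}$ was used to generate moment conditions in [HS95]. Recovering an elliptic operator from the derivatives of several eigenfunctions or solutions goes back to [CV06, BU13]. Removing a compact remainder by contradiction, as in Lemma 5, is a standard device in inverse problems. Our lower bound follows the scheme of [GHR04, Nic24], with a different perturbation in the matrix case.

### A.2 Analytic preliminaries

Fix a smooth cutoff $\chi$, supported in the interior of $\mathcal X$ and equal to one near $\mathcal K$. On the torus take $\chi=1$.

We use the following standard facts about Sobolev spaces.

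- For $t\ge0$, $H^t$ embeds continuously in $W^t$.
- Interior cutoffs act boundedly on every $H^t$. On distributions supported in a fixed compact subset of the interior, $\|\cdot\|_t$ is equivalent to the ordinary Sobolev norm.
- Since $r>d/2$, functions in $W^r$ are multipliers of $W^t$ for $0\le t\le r$, and in the interior for $|t|\le r$. The reciprocal of a $W^r$ function that is bounded away from zero lies in $W^r$, with controlled norm.

In particular, for $|t|\le r$,
$$\|Du\|_t\le C|D|_r\|u\|_{t+2},\qquad \|Du\|_t\le C|D|_t\|u\|_{r+2}.\tag{6}$$
Since $L_\vartheta-\Delta\in\mathcal D^r$, the operator $L_\vartheta$ maps $H^{t+2}$ to $H^t$ for $|t|\le r$. By duality, so does $L_\vartheta'$ for $0\le t\le r-2$.

**Lemma 1 (Semigroup bounds).** *The following hold uniformly over $\Theta$.*

*(a) For odd $q\in[-r,r+2]$, the operators $e^{tL_\vartheta}$ form a strongly continuous analytic semigroup on $H^q$, bounded for $t\le\tau$. For each fixed $t>0$ they are bounded from $H^{-r}$ to $H^{r+2}$.*

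*(b) For $g\in H^{r+2}$, the map $\vartheta\mapsto e^{tL_\vartheta}g$ is continuous into $H^r$.*

*(c) On each space in (a), $e^{tL_\vartheta}$ is injective and has dense range.*

*(d) The transition density $p_\vartheta(x,y)$ is jointly continuous in $(\vartheta,x,y)$ and bounded away from zero. The invariant density is bounded away from zero and bounded in $H^r$.*

*Proof.* (a) Let $k$ be even with $|k-1|\le r$, and suppose first that $L$ has smooth coefficients. The commutator $[\Lambda^{|k|},L]$ is a differential operator of order at most $|k|+1$, supported in the interior. Hence $\Lambda^kL\Lambda^{-k}-L$ is bounded from $H^1$ to $H^0$. Integration by parts then gives
$$\langle\Lambda^{k}Lu,\Lambda^{k}u\rangle\le-\tfrac12a_{\min}\|u\|_{k+1}^2+C\|u\|_k^2 .$$
By (6), a small $W^r$ perturbation of the coefficients preserves this inequality, with $a_{\min}/4$ in place of $a_{\min}/2$. The permitted size of the perturbation does not depend on $L$. The compact set $\Theta$ is covered by finitely many such neighborhoods of mollified parameters, for which we enlarge $\mathcal K$ slightly. So the inequality holds uniformly on $\Theta$.

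A bounded form satisfying this inequality generates an analytic semigroup on $H^{k-1}$, whose generator has domain $H^{k+1}$ [Tan79, Section 3.6]. For bounded $t$, this semigroup is bounded on both spaces and maps $H^{k-1}$ to $H^{k+1}$ with norm at most $C/t$. The semigroups for different $k$ agree by uniqueness, and composing these bounds proves (a). By Itô's formula, they coincide with the transition semigroup of the diffusion.

(b) Apply (a) and (6) to Duhamel's formula
$$e^{tL}g-e^{tL_0}g=\int_0^te^{(t-u)L}(L-L_0)e^{uL_0}g\,du.\tag{7}$$

(c) If $e^{t_0L}u=0$, then $e^{tL}u=0$ for $t\ge t_0$. By analyticity this holds for all $t>0$, so $u=0$. The same argument for the dual semigroup gives dense range.

(d) We have $p_\vartheta(x,y)=\langle\delta_x,P_\vartheta\delta_y\rangle$, and $x\mapsto\delta_x\in H^{-r}$ is uniformly continuous. By (a), the densities are bounded and equicontinuous. Together with (b), this gives joint continuity.

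For fixed $y$, the function $e^{tL}\delta_y$ is a nonnegative classical solution for $t>0$, and it is nonzero by (c). The strong maximum principle and Hopf's lemma make it strictly positive on $\mathcal X$. Compactness gives a uniform lower bound. The claims about the invariant density follow from $\mu=P_\vartheta'\mu$ and (a). ∎

## B Proof of Theorem 1

Write $L=L_\vartheta$, $P=P_\vartheta$, $D=L-L_0$ and $\mathcal B=P-P_0$. The population counterpart of the statistic in (1) is
$$[\mathcal B]_{h,h'}=\sup_{f,g\ne0}\frac{|\langle f,\mathcal Bg\rangle|}{\|f\|_{(h)}\|g\|_{(h')}} .$$
We first bound this quantity on $\widehat{\mathscr C}_n$, as in the sandwich relation of [ZW22]. The rest of the proof is deterministic.

### B.1 The sandwich relation

**Lemma 2.** *With probability at least $1-\delta$, we have $\vartheta_0\in\widehat{\mathscr C}_n$, and every $\vartheta\in\widehat{\mathscr C}_n$ satisfies*
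$$[\mathcal B]_{h,h'}\le C(hh')^{-d/2}\sqrt{\rho/n}\qquad\text{for all }(h,h')\in\mathcal I .$$

*Proof.* We use Pinelis' inequality [Pin94, Theorem 3.5]. For martingale differences $\xi_i$ in a Hilbert space with $\|\xi_i\|\le A$, it gives
$$\mathbb P\Big(\Big\|\frac1n\sum_{i=1}^n\xi_i\Big\|>\frac A2\sqrt{\frac\rho n}\Big)\le2e^{-\rho/8}=\frac{\delta}{4|\mathcal S|}.\tag{8}$$
We apply it at most $3|\mathcal S|$ times.

The summands of $R_{\vartheta_0}$ are martingale differences. As bilinear forms in $(f,g)$ they have rank one and Hilbert–Schmidt norm at most $2\kappa_h\kappa_{h'}$. Applying (8) to each pair in $\mathcal I$ proves coverage.

Next fix $h\in\mathcal S$. Let $k(x)$ be evaluation at $x$, viewed in the dual of $(W^\sigma,\|\cdot\|_{(h)})$, so that $\|k(x)\|\le\kappa_h$. Let $\bar k$ be its mean under $\mu_0$. By Lemma 1(d) the chain is uniformly geometrically ergodic. Hence $G=\sum_{m\ge0}(P_0^mk-\bar k)$ has norm at most $C\kappa_h$ everywhere, and
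$$\sum_{i=0}^{n-1}\big(k(Y_i)-\bar k\big)=G(Y_0)-G(Y_n)+\sum_{i=1}^n\big(G(Y_i)-P_0G(Y_{i-1})\big).$$
Let $\hat\mu$ be the empirical measure of $Y_0,\dots,Y_{n-1}$. Another application of (8) gives
$$|\hat\mu(u)-\langle\mu_0,u\rangle|\le C\kappa_h\sqrt{\rho/n}\,\|u\|_{(h)}\qquad\text{for all }u\in W^\sigma.\tag{9}$$

Now let $\vartheta\in\widehat{\mathscr C}_n$. Since $\hat\mu(f\,\mathcal Bg)=R_\vartheta(f,g)-R_{\vartheta_0}(f,g)$, its absolute value is at most $2\kappa_h\kappa_{h'}\sqrt{\rho/n}\,\|f\|_{(h)}\|g\|_{(h')}$. By Lemma 1(a),
$$\|f\,\mathcal Bg\|_{(h)}\le C\|f\|_{(h)}\|\mathcal Bg\|_{W^r}\le C\|f\|_{(h)}\|g\|_{L^2}.$$
Thus (9) yields
$$|\langle\mu_0f,\mathcal Bg\rangle|\le C(hh')^{-d/2}\sqrt{\rho/n}\,\|f\|_{(h)}\|g\|_{(h')}.$$
Finally, replace $f$ by $f/\mu_0$, using that $1/\mu_0$ is bounded in $W^r$. ∎

### B.2 Test functions that isolate a coefficient

**Lemma 3.** *There is an integer $m$ with the following property. For each $\vartheta_0\in\Theta$ there are functions $w_{\alpha k}$, supported in $\operatorname{supp}\chi$ and uniformly bounded in $W^r$, such that every $D=\sum c_\alpha\partial^\alpha\in\mathcal D^r$ satisfies*
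$$c_\alpha=\sum_{k=1}^mw_{\alpha k}\,DP_0e_k .$$

*Proof.* Let $\mathcal K'$ be a compact interior neighborhood of $\operatorname{supp}\chi$. For $x\in\mathcal K'$, let $J_m(\vartheta_0,x)$ be the matrix with entries $\partial^\alpha P_0e_k(x)$. Its rows are indexed by $1\le|\alpha|\le2$ and its columns by $k\le m$.

Suppose that a functional $u\mapsto\sum\gamma_\alpha\partial^\alpha u(x)$ annihilates $P_0e_k$ for all $k$. By Lemma 1(c) these functions span a dense subspace of $H^{r+2}$, so $\gamma=0$. Hence $J_m(\vartheta_0,x)$ has full row rank for some $m$.

By Lemma 1(b), $J_m$ is continuous on the compact set $\Theta\times\mathcal K'$. A single $m$ therefore works everywhere, with $\det(J_mJ_m^\top)$ bounded away from zero. Since $(DP_0e_k)_k=J_m^\top(c_\alpha)_\alpha$, we can take $w=\chi\,(J_mJ_m^\top)^{-1}J_m$. ∎

### B.3 Stability up to a smoothing remainder

Since $LP=PL$ and $L_0P_0=P_0L_0$, expanding both sides gives
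$$DP_0=PD+\mathcal BL_0-L\mathcal B,\tag{10}$$
$$P_0D=DP-\mathcal BL+L_0\mathcal B.\tag{11}$$

**Lemma 4.** *Let $\vartheta_0,\vartheta\in\Theta$ and $h\in(0,1]$. Every entry $c$ of $\vartheta-\vartheta_0$ satisfies*
$$|\langle c,\psi\rangle|\le C\big([\mathcal B]_{h,1}+|D|_{-r}\big)N_{2,h}(\psi).\tag{12}$$
*If $a-a_0=cI$, then also*
$$|\langle c,\psi\rangle|\le C\big([\mathcal B]_{h,1}+[\mathcal B]_{1,h}+|D|_{-r}\big)N_{1,h}(\psi).\tag{13}$$

*Proof.* Up to a factor of two, $c$ is a coefficient $c_\alpha$ of $D$. Put $\psi_k=w_{\alpha k}\psi$. Lemma 3 and (10) give
$$\langle c_\alpha,\psi\rangle=\sum_{k=1}^m\Big\{\langle\psi_k,PDe_k\rangle+\langle\psi_k,\mathcal BL_0e_k\rangle-\langle L'\psi_k,\mathcal Be_k\rangle\Big\}.$$
By Lemma 1(a) and (6), $\|PDe_k\|_0\le C\|De_k\|_{-r}\le C|D|_{-r}$. This bounds the first term. In the other two, the rewards $e_k$ and $L_0e_k$ are bounded in $W^\sigma$, and the test functions satisfy
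$$\|\psi_k\|_{(h)}+\|L'\psi_k\|_{(h)}\le CN_{2,h}(\psi).$$
This proves (12).

For (13), write $D=c\Delta+v\cdot\nabla$ and set $g=(1-\Delta)^{-1}(\chi\psi/\mu_0)$. Then
$$\|g\|_3+h^\sigma\|g\|_{3+\sigma}\le CN_{1,h}(\psi),$$
$$\langle c,\psi\rangle=\langle c,\mu_0g\rangle+\sum_j\langle v_j,\mu_0\partial_jg\rangle-\langle\mu_0,Dg\rangle .$$
The functions $\mu_0g$ and $\mu_0\partial_jg$ have $N_{2,h}$-norm at most $CN_{1,h}(\psi)$, so (12) controls all terms but the last.

For that term, apply (11) to $g$ and integrate against $\mu_0$. Since $P_0'\mu_0=\mu_0$ and $L_0'\mu_0=0$,
$$\langle\mu_0,Dg\rangle=\langle\mu_0,DPg\rangle-\langle\mu_0,\mathcal BLg\rangle .$$
By (6) and Lemma 1, the first term on the right is at most $C|D|_{-r}\|g\|_0$ in absolute value. The second is at most $C[\mathcal B]_{1,h}\|Lg\|_{(h)}\le C[\mathcal B]_{1,h}N_{1,h}(\psi)$. ∎

### B.4 Removing the remainder

**Lemma 5.** *If $\Theta_0$ is a compact set of regular points, then $|D|_{-r}\le C[\mathcal B]_{1,1}$ for all $\vartheta_0\in\Theta_0$ and $\vartheta\in\Theta$.*

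*Proof.* Suppose not. Then there are pairs $(\vartheta_{0,j},\vartheta_j)$ with $[\mathcal B_j]_{1,1}<|D_j|_{-r}/j$. Pass to a subsequence along which the pairs converge to $(\vartheta_0,\vartheta)$. Since $[\mathcal B_j]_{1,1}\to0$, Lemma 1(b) gives $P_\vartheta=P_{\vartheta_0}$. By regularity, $\vartheta=\vartheta_0$.

Set $\tilde D_j=D_j/|D_j|_{-r}$. Inequality (12) with $h=1$ shows that $|\tilde D_j|_{-2-\sigma}$ is bounded. Because $2+\sigma<r$, a further subsequence converges in $\mathcal D^{-r}$ to some $\tilde D$ with $|\tilde D|_{-r}=1$.

Fix $f\in H^r$ and $g\in H^{r+2}$. By (7),
$$\frac{\langle f,\mathcal B_jg\rangle}{|D_j|_{-r}}=\int_0^\tau\big\langle e^{(\tau-t)L_j'}f,\ \tilde D_je^{tL_{0,j}}g\big\rangle\,dt .$$
The left side tends to zero. On the right, the coefficients of $\tilde D_j$ are paired with the functions
$$\chi\,\big(e^{(\tau-t)L_j'}f\big)\,\partial^\alpha\big(e^{tL_{0,j}}g\big).$$
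These are bounded in $H^r$ by Lemma 1(a). By Lemma 1(b), the last factor converges uniformly and the middle factor converges weakly. So the products converge weakly in $H^r$, while the coefficients converge strongly in $H^{-r}$.

Dominated convergence gives $\langle f,\dot P_0[\tilde D]g\rangle=0$ for all $f$ and $g$. This contradicts regularity. ∎

To prove Theorem 1, substitute Lemma 5 into (12) and (13), and apply Lemma 2. ∎

## C Proofs for Section 4

An operator in $\mathcal D^{-r}$ that vanishes on $H^{r+2}$ has zero coefficients. To see this, apply it to functions that are locally linear or quadratic.

### C.1 Proof of Theorem 2(a) and Proposition 1(a)

We use spacelike unique continuation [AV05]. Let $u$ solve a uniformly parabolic equation with Lipschitz leading coefficients and bounded lower-order coefficients on $\Omega\times(t_1,t_2)$, where $\Omega$ is open and connected. If $u(\cdot,t_0)$ vanishes on a nonempty open set for one $t_0\in(t_1,t_2)$, then $u(\cdot,t_0)$ vanishes on $\Omega$.

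**Lemma 6.** *In the reflecting case, if $D\in\mathcal D^{-r}$ satisfies $DP_0=P_0D$ on $H^{r+2}$, then $D=0$.*

*Proof.* For $g\in H^{r+2}$, the function $u(t)=e^{tL_0}Dg$ is a classical solution for $t>0$. At time $\tau$ it equals $DP_0g$, which vanishes outside $\mathcal K$. Unique continuation gives $P_0Dg=0$, and Lemma 1(c) gives $Dg=0$. ∎

If $P_\vartheta=P_0$, then (10) shows that $L_\vartheta-L_0$ commutes with $P_0$. Lemma 6 gives $\vartheta=\vartheta_0$, which proves Theorem 2(a).

Now suppose $\dot P_0[D]=0$. Take $g=e^{\varepsilon L_0}g_0$ and $f=e^{\varepsilon L_0'}f_0$, with $g_0\in H^{r+2}$ and $f_0\in H^r$. By analyticity, $L_0g\in H^{r+2}$ and $L_0'f\in H^r$. Integrating the derivative of $t\mapsto\langle e^{(\tau-t)L_0'}f,De^{tL_0}g\rangle$ over $[0,\tau]$ yields
$$\langle f,(DP_0-P_0D)g\rangle=\langle f,\dot P_0[D]L_0g\rangle-\langle L_0'f,\dot P_0[D]g\rangle=0 .$$
Let $\varepsilon\downarrow0$ and apply Lemma 6. This proves Proposition 1(a). ∎

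### C.2 Proof of Theorem 2(b) and (c)

We work with complex-valued functions on the torus, and write $(\cdot,\cdot)$ for the Hermitian inner product. For a positive definite $C^1$ matrix field $a$, put
$$S_a=-\operatorname{div}(a\nabla),\qquad\operatorname{vol}(a)=\int(\det a)^{-1/2}.$$
We use two classical theorems.

- *Weyl's law.* The eigenvalues of $S_a$ satisfy $\lambda_k(S_a)\sim c_d\,(k/\operatorname{vol}(a))^{2/d}$.
- *Keldysh's theorem* [GK69, Chapter V, Sections 8–11]. Let $F$ be a differential operator of order at most one with bounded coefficients. The generalized eigenfunctions of $S_a+F$ span a dense subspace of $L^2$. Its eigenvalues $z_k$, counted with algebraic multiplicity and ordered by real part, satisfy $\operatorname{Re}z_k\sim\lambda_k(S_a)$.

**Lemma 7.** *Let $L_j=-S_{a_j}-F_j$ for $j=1,2$, with $a_j$ and $F_j$ as above. If $e^{\tau L_1}=e^{\tau L_2}$, then $a_1=a_2$.*

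*Proof.* Call the common compact operator $P$. Let $V_T$ be the sum of its generalized eigenspaces for eigenvalues of modulus at least $e^{-\tau T}$, and put $N=\dim V_T$. This space lies in $H^2$. It is invariant under each $L_j$, because $L_j$ commutes with $P$, and $P|_{V_T}=\exp(\tau L_j|_{V_T})$.

It follows that $V_T$ is the sum of the generalized eigenspaces of $-L_j$ with $\operatorname{Re}z\le T$. Moreover, the number
$$\Sigma_T=\operatorname{Re}\operatorname{tr}\big(-L_j|_{V_T}\big)=-\tau^{-1}\log\big|\det(P|_{V_T})\big|$$
does not depend on $j$. By the two theorems above, as $T\to\infty$,
$$\Sigma_T\sim c_d'\,N^{1+2/d}\operatorname{vol}(a_j)^{-2/d},\qquad c_d'=\frac{c_d}{1+2/d}.\tag{14}$$
In particular, $\operatorname{vol}(a_1)=\operatorname{vol}(a_2)$.

Now let $\bar a=(a_1+a_2)/2$ and $\bar L=(L_1+L_2)/2$. Let $v_1,\dots,v_N$ be an orthonormal basis of $V_T$. For every $\varepsilon\in(0,1)$,
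$$\Sigma_T=\sum_{k=1}^N\operatorname{Re}(-\bar Lv_k,v_k)\ge(1-\varepsilon)\sum_{k=1}^N(S_{\bar a}v_k,v_k)-C_\varepsilon N\ge(1-\varepsilon)\sum_{k=1}^N\lambda_k(S_{\bar a})-C_\varepsilon N .$$
The first inequality absorbs the first-order term by Young's inequality. The second is Ky Fan's variational principle.

Divide by $N^{1+2/d}$, use (14) and Weyl's law, and let $\varepsilon\downarrow0$. We obtain
$$\operatorname{vol}(\bar a)\ge\operatorname{vol}(a_1)=\operatorname{vol}(a_2).$$
The function $A\mapsto(\det A)^{-1/2}$ is strictly convex on positive definite matrices, so $a_1=a_2$. ∎

*Proof of (b).* Lemma 7 gives $a_1=a_2$. Hence $L_2-L_1=v\cdot\nabla$ with $v=b_2-b_1$, and this operator commutes with $P$. For smooth $g$, the derivative of $t\mapsto U_{-t}PU_tg$ is therefore zero. Thus $U_t$ commutes with $P$.

The map $\phi_t$ is a $C^2$ diffeomorphism. Hence $U_tL_1U_{-t}$ is an operator of the form in Lemma 7, whose leading coefficient is $a_1$ transported by $\phi_t$. Its transition operator is $U_tPU_{-t}=P$. A second application of Lemma 7 shows that $\phi_t$ preserves $a_1$. ∎

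*Proof of (c).* If $v$ is a symmetry of $\vartheta_1$, differentiation shows that
$$e^{t(L_1+v\cdot\nabla)}=U_te^{tL_1}.$$
Since $P_{\vartheta_1}$ has dense range, this operator equals $P_{\vartheta_1}$ at $t=\tau$ exactly when $\phi_\tau=\mathrm{id}$. It remains to show that the field $v$ from part (b) is a symmetry.

Consider a generalized eigenspace of $P$ with eigenvalue $\zeta\ne0$. By non-resonance, $L_1$ has only one eigenvalue $z$ on it. So $L_1=z+\tau^{-1}\log(P/\zeta)$ there, and the logarithm is a polynomial in $P$. The operator $U_t$ commutes with $P$, so it preserves this space and commutes with the semigroup of $L_1$ on it. These spaces span a dense set by Keldysh's theorem, which proves the claim. ∎

### C.3 Proof of Proposition 1(b) and (c)

We first check that $P_0$ determines $\vartheta_0$ within $\Theta$. In case (c), this is Theorem 2(c). In case (b), $P_0$ determines the invariant density, and a reversible generator is the self-adjoint logarithm $\tau^{-1}\log P_0$ in $L^2(\mu_0)$, as observed in [HS95].

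In both cases $\vartheta_0$ is non-resonant. Suppose $\dot P_0[D]=0$. Let $V\subset H^{r+2}$ and $V'\subset H^r$ be generalized eigenspaces of $L_0$ and $L_0'$, with eigenvalues $z$ and $z'$. The functional $g\otimes f\mapsto\langle f,Dg\rangle$ on $V\otimes V'$ vanishes on the range of
$$\int_0^\tau e^{tL_0}\otimes e^{(\tau-t)L_0'}\,dt .$$
This operator is triangular in a suitable basis, with every diagonal entry equal to $\int_0^\tau e^{tz+(\tau-t)z'}dt$. Since $L_0$ and $L_0'$ have the same eigenvalues, non-resonance makes this integral nonzero. The operator is therefore invertible, and $\langle f,Dg\rangle=0$ for all $g\in V$ and $f\in V'$.

The span of the spaces $V$ is dense in $L^2$ and invariant under $P_0$. By Lemma 1(a), its closure in $H^{r+2}$ contains the range of $P_0$. By Lemma 1(c), this closure is all of $H^{r+2}$. In the same way, the spaces $V'$ span a dense subspace of $H^r$. Hence $D=0$. ∎

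## D Proof of Theorem 3

### D.1 Upper bounds

Since $s-1>r$, the classes $\Theta_s$ and $\Theta_s^{\rm iso}$ are compact in $W^r$. So are their reversible subclasses. Indeed, the invariant densities are precompact in $C^1$ by Lemma 1(d), so the equation $\mu b=\operatorname{div}(\mu a)$ passes to limits. By Proposition 1, Theorem 1 applies in every case of the statement.

Let $c$ be an entry of $\hat\vartheta-\vartheta_0$. Then $\|c\|_q\le C$, where $q=s$ for the diffusion matrix and $q=s-1$ for the drift. Let $\psi$ be the projection of $c$ onto the eigenfunctions with $1+\omega_k\le h^{-2}$. We have
$$\langle c,\psi\rangle=\|\psi\|_0^2,\qquad N_{\nu,h}(\psi)\le Ch^{-\nu}\|\psi\|_0,\qquad\|c-\psi\|_0\le Ch^q .$$
By (2), with probability at least $1-\delta$,
$$\|c\|_0\le C\Big(h^q+h^{-\nu-d/2}\sqrt{\rho/n}\Big)\qquad\text{for all }h\in\mathcal S .$$
The estimator does not depend on $\delta$, so we may integrate this tail bound. The choices $(q,\nu,h)=(s-1,2,h_1)$, $(s,1,h_1)$ and $(s,2,h_2)$ give the upper bounds in (3), (4) and (5), respectively. ∎

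### D.2 An information bound

Let $\mathbb P_a$ be the law of $(Y_0,\dots,Y_n)$ under $L=\operatorname{div}(a\nabla)$. The chain starts from the uniform distribution, which is invariant.

**Lemma 8.** *Suppose that $L=\operatorname{div}(a\nabla)$ has its parameter in $\Theta_s$, and let $D=L-\Delta$. If $|D|_r$ is sufficiently small, then $\mathrm{KL}(\mathbb P_a\|\mathbb P_I)\le Cn|D|_{-2}^2$.*

*Proof.* The heat kernel at time $\tau$ is bounded below. Bounding each conditional Kullback–Leibler divergence by the $\chi^2$-divergence gives
$$\mathrm{KL}(\mathbb P_a\|\mathbb P_I)\le Cn\|e^{\tau L}-e^{\tau\Delta}\|_{\rm HS}^2 .$$
Let $(\lambda_j,u_j)$ be orthonormal eigenpairs of $-L$. By (7),
$$\langle u_j,(e^{\tau L}-e^{\tau\Delta})e_k\rangle=\langle u_j,De_k\rangle\int_0^\tau e^{-(\tau-t)\lambda_j-t\omega_k}\,dt .$$
Write $x=\min(\lambda_j,\omega_k)$ and $y=\max(\lambda_j,\omega_k)$. The integral is at most
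$$\frac{Ce^{-\tau x}}{1+y-x}\le\frac{Ce^{-\tau x/2}}{1+y}.$$
Split the double sum according to which eigenvalue is larger. Since $D$ is symmetric,
$$\|e^{\tau L}-e^{\tau\Delta}\|_{\rm HS}^2\le C\sum_ke^{-\tau\omega_k}\|(1-L)^{-1}De_k\|_0^2+C\sum_je^{-\tau\lambda_j}\|Du_j\|_{-2}^2 .$$
For small $|D|_r$, a Neumann series and (6) show that $(1-L)^{-1}:H^{-2}\to H^0$ has norm at most two. Also by (6), $\|Du\|_{-2}\le C|D|_{-2}\|u\|_{r+2}$. Lemma 1(a) at time $\tau/4$ gives $\|u_j\|_{r+2}\le Ce^{\tau\lambda_j/4}$, and likewise for $e_k$. Finally, $\lambda_j\ge a_{\min}\omega_j$. Both sums are therefore at most $C|D|_{-2}^2$. ∎

### D.3 Lower bounds

Fix a nonzero smooth function $\varphi$ supported in the open unit cube. For small $h$, place $N\asymp h^{-d}$ disjoint cubes $x_k+(0,h)^d$ inside $\mathcal K$. For $\xi\in\{0,1\}^N$ and a small constant $\eta>0$, define
$$\Phi_\xi(x)=\eta h^{s+2}\sum_{k=1}^N\xi_k\,\varphi\Big(\frac{x-x_k}h\Big).$$
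Scaling and interpolation give $\|\Phi_\xi\|_t\le C\eta h^{s+2-t}$ for $0\le t\le s+2$. We use two families of generators $\operatorname{div}(a_\xi\nabla)$.

*Isotropic family ($\nu=1$).* Take $a_\xi=(1+\Delta\Phi_\xi)I$. The drift is $b_\xi=\nabla\Delta\Phi_\xi$, and
$$|D|_{-2}\le C\|\Phi_\xi\|_1\le C\eta h^{s+1}.$$

*Divergence-free family ($\nu=2$, $d\ge2$).* Take
$$a_\xi=I+\begin{pmatrix}\partial_2^2\Phi_\xi&-\partial_1\partial_2\Phi_\xi\\-\partial_1\partial_2\Phi_\xi&\partial_1^2\Phi_\xi\end{pmatrix}\oplus0_{d-2}.$$
Each row has zero divergence, so $b_\xi=0$, and
$$|D|_{-2}\le C\|\Phi_\xi\|_0\le C\eta h^{s+2}.$$

For small $\eta$, both families are reversible and lie in $\Theta_s$, and the first lies in $\Theta_s^{\rm iso}$. With $h=h_\nu$, Lemma 8 gives
$$\mathrm{KL}(\mathbb P_{a_\xi}\|\mathbb P_I)\le Cn\eta^2h^{2s+2\nu}\le C\eta^2N .$$

By the Varshamov–Gilbert bound, there are at least $2^{N/8}$ vectors $\xi$, together with the zero vector, at pairwise Hamming distance at least $N/8$. The corresponding diffusion coefficients are separated in $L^2$ by a constant multiple of $\eta h^s$. In the isotropic family, the drifts are separated by a constant multiple of $\eta h^{s-1}$.

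Choose $\eta$ so that every divergence is at most $\frac1{16}\log2^{N/8}$. By Fano's inequality [Tsy09, Theorem 2.5], every estimator then errs by at least half the separation at some member of the family, with probability bounded away from zero. The isotropic family gives the lower bounds in (3) and (4), and the divergence-free family gives the one in (5). ∎
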